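# Instance-Optimal Best Assortment Identification in Linear MNL Bandits and the Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best assortment identification in multinomial logit (MNL) bandits with $N$ items and $d$-dimensional linear utilities. Every algorithm with error probability $\delta$ needs about $T^\star\log(1/\delta)$ samples, where $T^\star$ is the characteristic time of the instance. We determine how closely a polynomial-time algorithm can approach this bound. Up to a universal constant and a term independent of $\delta$, our algorithm uses $(T^\star+1)\log(1/\delta)$ samples under uniform revenues. Under arbitrary revenues it uses $\big(T^\star+\widetilde O(\min\{N/\Delta,\ d/\Delta+d/\kappa\})\big)\log(1/\delta)$, where $\Delta$ is the revenue gap and $\kappa$ is the usual curvature constant. The exponent of the additional term is optimal. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, that term cannot be replaced by $\mathrm{poly}(N)(1/\Delta+1/\kappa)^{1-\epsilon}$, even with two distinct revenues and $T^\star\le25$. The algorithm rests on a compact convex relaxation of the space of assortment designs that preserves the Kullback–Leibler divergence to every alternative up to a universal constant.

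## 1. Introduction

We study how many customer interactions are needed to identify the revenue-maximizing assortment in an MNL model with linear utilities, and whether that number can be reached in polynomial time. In each round the learner offers at most $K$ of $N$ items and observes one choice.

Lee and Oh (2026) gave the first guarantee for this problem. After a warm-up, their algorithm uses $\widetilde O\big(d\log(N/\delta)(\Delta^{-2}+(\kappa\Delta)^{-1})\big)$ samples from a G-optimal design. The design is computed either by integer programming or by a polynomial-time lifting. The lifting costs a factor of up to $O(Ke^B)$, where $B$ bounds the utilities.

This rate can be far from the difficulty of a given instance. Take $K=2$, uniform revenues, scalar features $1,\sigma,0$, and parameter $1$. The gap is of order $\sigma$, yet $O(\log(1/\delta))$ samples determine the sign of the parameter and hence the best assortment. The appropriate benchmark is the characteristic time $T^\star$ of Garivier and Kaufmann (2016).

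There are three obstacles to attaining $T^\star$ efficiently. The design space has exponential size. The relevant alternatives can be distant, so Fisher information does not describe them. Finally, under non-uniform revenues, the parameters at which one assortment beats another form a nonconvex set. We show that the first two obstacles cost only a constant factor. The third costs an additive term of order $1/\Delta$, which efficient algorithms cannot avoid.

We prove three main results.

- **A lifted design for all alternatives (Theorem 3.1).** We construct a polytope of dimension $O(N\log(1/\kappa))$, a concave–convex surrogate for the KL divergence, and a rounding scheme. Together they lose a universal constant, simultaneously for every alternative parameter.

- **Efficient identification at the characteristic time (Theorem 4.1).** Our algorithm matches the lower bound up to a universal constant as $\delta\to0$ whenever $T^\star$ exceeds an explicit term $A$. Here $A=1$ for uniform revenues and $A=\widetilde O(\min\{N/\Delta,\,d/\Delta+d/\kappa\})$ in general. It needs no knowledge of $\kappa$, $\Delta$ or $B$.

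- **A matching computational lower bound (Theorem 5.1).** The exponent of $1/\Delta$ in $A$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized exponential time hypothesis (ETH), efficient algorithms need $2^{N^{\Omega(1)}}$ samples on instances where a constant number suffices.

## 2. Related Work

**Pure exploration in MNL bandits.** Yang (2021) and Karpov and Zhang (2022) give gap-dependent bounds without features. Gupta et al. (2021) identify a best item from MNL feedback with linear utilities. Jun et al. (2021) treat logistic bandits through designs based on Fisher information, and show that a burn-in depending on $\kappa$ can be statistically necessary. The closest work is Lee and Oh (2026). Their Schur-complement lifting adds one intercept to the Fisher information. Ours adds one intercept per scale of total weight, applies to the KL divergence itself, and is followed by randomized rounding.

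**Instance optimality and computation.** The characteristic time goes back to Chernoff (1959). Efficient algorithms that approach it are known for combinatorial problems with linear rewards and per-arm feedback (Chen et al., 2017; Tzeng et al., 2023). We use the estimate-then-verify scheme of Karnin (2016), with a split likelihood ratio as in Wasserman et al. (2020).

Brukhim et al. (2025) construct a reward class that needs two queries but cannot be learned efficiently. Our hardness result concerns a standard model and comes with a matching algorithm. It uses a known connection between two-prover games and quadratic programming (Feige and Lovász, 1992; Bellare and Rogaway, 1995; see also Brieden, 2002). The new step is to encode such a program in choice probabilities.

## 3. Optimal Design Beyond Fisher Information

### 3.1 Notation and model

Item $i\in[N]$ has a feature $a_i\in\mathbb R^d$ and a revenue $r_i\in[0,1]$. The features span $\mathbb R^d$. The outside option has $a_0=0$ and $r_0=0$, and an *option* is an item or $0$. An assortment is a set $S\subseteq[N]$ with $|S|\le K$, where $2\le K\le N$. We write $S^+=S\cup\{0\}$.

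At parameter $\theta$, let $w_i=e^{a_i^\top\theta}$, $w(S^+)=\sum_{i\in S^+}w_i$, and
$$p(i|S,\theta)=\frac{w_i}{w(S^+)},\qquad R(S,\theta)=\sum_{i\in S}r_i\,p(i|S,\theta).$$
The Fisher information $I_\theta(S)$ is the covariance of $a_i$ under $p(\cdot|S,\theta)$. Define
$$\kappa(\theta)=\min_{S,\ i\in S}p(i|S,\theta)\,p(0|S,\theta),\qquad \Lambda(\theta)=2+\log\frac1{\kappa(\theta)}.$$
The true parameter $\theta^\star$ has a unique best assortment $S^\star$, whose revenue exceeds the second best by $\Delta$. Without an argument, $\kappa$ and $\Lambda$ refer to $\theta^\star$.

For $u\in\mathbb R^d$ we write $u_i=a_i^\top u$, and we use the norm $\operatorname{osc}(u)=\max_{0\le i,j\le N}|u_i-u_j|$. The symbol $\lesssim$ hides only universal constants.

### 3.2 Characteristic time

Let
$$D_S^\theta(u)=\mathrm{KL}\big(p(\cdot|S,\theta)\,\|\,p(\cdot|S,\theta+u)\big).$$
A design $\pi$ is a distribution over assortments. We write $D^\theta_\pi$ and $I_\theta(\pi)$ for averages under $\pi$, and identify a list of assortments with its uniform distribution. Let $\mathrm{Alt}\subseteq\mathbb R^d$ be the set of parameters at which $S^\star$ is not optimal. The characteristic time is given by
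$$\frac1{T^\star}=\sup_\pi\ \inf_{\theta'\in\mathrm{Alt}}D_\pi^{\theta^\star}(\theta'-\theta^\star).$$

An algorithm is *$\delta$-correct* if, at every $\theta\in\mathbb R^d$, it returns a suboptimal assortment with probability at most $\delta$, and it stops almost surely when the optimum is unique. Its sample count $\tau$ then satisfies (Garivier and Kaufmann, 2016)
$$\mathbb E\tau\ge T^\star\log\frac1{2.4\,\delta}.\tag{1}$$

An algorithm is *efficient* if its running time up to round $t$ is polynomial in $t$, $\log(1/\delta)$ and the input size. In describing our algorithm, we treat real arithmetic and polynomial-size convex programs as exact, as is customary for maximum likelihood estimation.

### 3.3 Lifting by weight level

Fix $\theta$, and put
$$\phi(v)=e^v-1-v,\qquad \psi(\omega,v)=\min_{s\ge0}\{s+\omega\,\phi(v-s)\}.$$
For each *level* $l=0,\dots,\lfloor\log_2(1/\kappa(\theta))\rfloor$ and option $i$, let $\omega_{li}=w_i/2^l$. Let $Z$ be the polytope of nonnegative arrays $(z_{li})$ such that $\sum_lz_{l0}=1$, such that $z_{li}=0$ whenever $\omega_{li}>2$, and such that
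$$z_{li}\le z_{l0},\qquad \sum_{i\ge1}z_{li}\le Kz_{l0},\qquad z_{l0}\le\sum_{i\ge0}\omega_{li}z_{li}\le2z_{l0}.$$
The lifted divergence is
$$\Psi_z(u)=\sum_l\ \min_{c\in\mathbb R}\ \sum_{i\ge0}z_{li}\,\psi(\omega_{li},u_i-c).$$
It is concave in $z$ and convex in $u$.

**Rounding.** A point $z\in Z$ defines a design $\pi_z$ as follows.

1. Draw level $l$ with probability $z_{l0}$.
2. Form a set $P$ by including each item $i$ independently with probability $z_{li}/(16z_{l0})$. Replace $P$ by $\varnothing$ if $|P|>K/2$ or $\sum_{i\in P}\omega_{li}>3$.
3. Draw an independent copy $P'$ at the same level, and offer $P\cup P'$.

**Theorem 3.1 (Lifted design guarantee).** *There is a universal constant $C_0$ such that, for every $\theta$:*

*(a) for every design $\pi$ there is $z\in Z$ with $D^\theta_\pi(u)\le\Psi_z(u)$ for all $u\in\mathbb R^d$;*

*(b) for every $z\in Z$, $\Psi_z(u)\le C_0D^\theta_{\pi_z}(u)$ for all $u\in\mathbb R^d$.*

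Designing against a union of polynomially many convex sets of alternatives therefore reduces, up to the factor $C_0$, to concave maximization over $Z$. The local limit gives the following.

**Corollary 3.2.** *A randomized polynomial-time procedure reports failure with probability at most $0.01$, and otherwise returns a list $G(\theta)$ of $O(d\log 2d)$ assortments such that $I_\theta(S)\preceq 2C_0d\,I_\theta(G(\theta))$ for all $S$.*

### 3.4 Designs that control every assortment

We need two more designs. Let $\nu$ be a design on at most $d^2+1$ singletons such that $V=\sum_i\nu_ia_ia_i^\top$ satisfies $\max_i\|a_i\|_{V^{-1}}^2\le2d$. It is computable in polynomial time by Khachiyan (1996) and Carathéodory's theorem. Since $I_\theta(\nu)\succeq\kappa(\theta)V$,
$$\operatorname{osc}(u)^2\le\frac{8d}{\kappa(\theta)}\|u\|^2_{I_\theta(\nu)}.\tag{2}$$

Next, for each $l\ge0$ such that some option has weight in $[2^l,2^{l+1})$, fix one such option $j_l$. The list $J(\theta)$ contains $\{i,j_l\}\setminus\{0\}$ for each such $l$ and each option $i$ with $w_i<2^{l+1}$. Its length is at most $3N\Lambda(\theta)$.

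**Lemma 3.3.** *Let $\eta\in(0,1]$. If $\max_SD_S^\theta(u)>\eta$, then*
$$D^\theta_{J(\theta)}(u)\gtrsim\frac{\eta}{N\Lambda(\theta)}\qquad\text{and}\qquad D^\theta_\nu(u)+D^\theta_{G(\theta)}(u)\gtrsim\Big(\frac d\eta+\frac d{\kappa(\theta)}\Big)^{-1}.$$

We write $\Gamma_\theta(\eta)=\min\{N\Lambda(\theta)/\eta,\ d/\eta+d/\kappa(\theta)\}$. The proofs for this section are in Appendix A.

## 4. Instance-Optimal Best Assortment Identification

### 4.1 Algorithm

Let $C_1,C_2$ be large universal constants. The algorithm runs one phase for each $n=2^k\ge C_1d^2$, in increasing order, with
$$\beta=C_1d^2k+2\log(1/\delta).$$
Each phase uses fresh data. To *run $\nu$* is to offer each $\{i\}$ exactly $\lceil n\nu_i\rceil$ times. To *run a list* of length $m$ is to offer each entry $\lfloor n/m\rfloor$ times. A phase is abandoned if the procedure of Corollary 3.2 fails.

**Step 1: Estimation.** Run $\nu$, and let $\theta_0$ be the maximum likelihood estimate (MLE) over $\Theta_n=\{\theta:\max_i|a_i^\top\theta|\le\log n\}$. Then run $\nu$ and $G(\theta_0)$, and let $\hat\theta$ be the MLE over $\Theta_n$ from these new data. Let $\hat S$ be the best assortment at $\hat\theta$. Abandon the phase if it is not unique.

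**Step 2: Half-spaces of alternatives.** Under uniform revenues ($r_i\equiv1$), set
$$\mathcal H=\bigcup_{i\in\hat S,\ j\in[N]\setminus\hat S}\{u:(a_i-a_j)^\top(\hat\theta+u)\le0\}.$$
Otherwise, call an assortment $S$ a *neighbor* of $\hat S$ if it arises by adding, deleting or swapping one item. For each neighbor let $g_S(\theta)=R(\hat S,\theta)-R(S,\theta)$. With $S$ ranging over neighbors, set
$$\eta=\frac{\min_Sg_S(\hat\theta)}{10\Lambda(\hat\theta)},\qquad \mathcal H=\bigcup_S\{u:g_S(\hat\theta)+\nabla g_S(\hat\theta)^\top u\le2\eta\}.$$

**Step 3: Verification design.** Using the lifting at $\hat\theta$, compute
$$\hat z\in\arg\max_{z\in Z}\ \inf\{\Psi_z(u):u\in\mathcal H,\ \operatorname{osc}(u)\le n\}.$$
Run $\nu$, $G(\hat\theta)$ and $J(\hat\theta)$, and offer $n$ independent draws from $\pi_{\hat z}$.

**Step 4: Stopping rule.** Let $(S_t,i_t)$ be the offers and choices of Step 3, and define
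$$F(u)=\sum_tD_{S_t}^{\hat\theta}(u),\qquad U=\{u:F(u)\le\beta\},\qquad \xi=\sum_t\Big(a_{i_t}-\sum_{i\in S_t}p(i|S_t,\hat\theta)a_i\Big).$$
Stop and return $\hat S$ if all of the following hold:

- **(T1)** $\max_{u\in U}\xi^\top u\le\beta/2$;
- **(T2)** $U\cap\mathcal H=\varnothing$;
- **(T3)** revenues are uniform, or $n\ge C_2\beta\,\Gamma_{\hat\theta}(\eta)$.

Test (T1) certifies that $\hat\theta+U$ is a confidence set. Test (T3) certifies that revenues are nearly linear on this set, and (T2) then certifies that $\hat S$ is optimal throughout it.

### 4.2 Sample complexity

**Theorem 4.1 (Sample complexity).** *The algorithm is efficient and $\delta$-correct. Let*
$$A=\begin{cases}1&\text{for uniform revenues},\\[1mm] \min\Big\{\dfrac{N\Lambda^2}{\Delta},\ \dfrac{d\Lambda}{\Delta}+\dfrac d\kappa\Big\}&\text{for arbitrary revenues},\end{cases}$$
*and let $T=T^\star+A$. For every $\delta\in(0,1)$,*
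$$\mathbb E\tau\ \lesssim\ (T^\star+A)\log\frac1\delta\ +\ d^2\Big(T+\frac1\kappa\Big)\log\Big(dT+\frac d\kappa\Big).$$

The proof is in Appendix B.

**Discussion of Theorem 4.1.** By (1), the coefficient of $\log(1/\delta)$ is optimal up to a universal constant whenever $T^\star\ge A$. In particular, this covers families in which $T^\star$ is of order $\Delta^{-2}$ and $\Delta\to0$ with $d$ and $\kappa$ fixed. The factor multiplying $T^\star\log(1/\delta)$ does not involve $K$, $N$, $d$, $B$ or $\kappa$.

The coefficient is also never of larger order than that of Lee and Oh (2026). At any alternative, the revenue of some assortment has moved by at least $\Delta/2$. Pinsker's inequality and Lemma 3.3 then give $T^\star\lesssim d/\Delta^2+d/\kappa$. The same bound holds for $A$, since $\Lambda/\Delta\le\Delta^{-2}+\Lambda^2$ and $\Lambda^2\lesssim1/\kappa$.

At moderate $\delta$, our second term can exceed their bound. Interleaving the two algorithms gives the better of the two guarantees.

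## 5. A Matching Computational Lower Bound

**Theorem 5.1 (Price of polynomial time).** *For every $\epsilon\in(0,1)$ there is a family $\mathcal E$ of instances, each with two distinct revenues and $\kappa=\Theta_\epsilon(\Delta)$, with the following properties.*

*(a) Every instance in $\mathcal E$ has $T^\star\le25$. A single $\delta$-correct algorithm with unlimited computation stops on each of them within $2\lceil50\log(8/\delta)\rceil$ rounds, with probability at least $1-\delta$.*

*(b) Let $b\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient $\delta$-correct algorithm stops with probability at least $1/2$ within*
$$N^b\Big(\frac1\Delta+\frac1\kappa\Big)^{1-\epsilon}\log\frac1\delta\ +\ \Big(\frac N{\kappa\Delta}\Big)^b\Big(\log\frac1\delta\Big)^{1-\epsilon}\tag{3}$$
*rounds, for all instances in $\mathcal E$ and all $\delta\le1/100$.*

*(c) Under the randomized ETH, there is $c>0$ such that no efficient $\frac1{100}$-correct algorithm stops with probability at least $1/2$ within $O(2^{N^c})$ rounds on all instances in $\mathcal E$.*

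The proof is in Appendix C.

**Discussion of Theorem 5.1.** The second term of (3) permits any polynomial burn-in, including that of Theorem 4.1. Hence an additive term $\mathrm{poly}(N,\Lambda)\,\Delta^{-\alpha}$ is efficiently achievable for $\alpha=1$ and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no $\alpha<1$. Under uniform revenues no such term is needed, so the gap appears as soon as there is a second revenue value.

In the construction, rarely purchased items act as the facets of a polytope. A few observations show that the parameter lies inside the polytope, but nearly $1/\Delta$ are needed to distinguish points near its center. Whether the learner may stop early depends on the maximum of a convex function over the polytope, which is NP-hard to approximate.

## 6. Conclusion

Efficient algorithms can match the information-theoretic cost of best assortment identification up to a universal constant and an additive term. That term is constant for uniform revenues and has exponent exactly one in $1/\Delta$ otherwise. We have not optimized the universal constants. The best dependence of the additive term on $N$ and $d$ remains open, as does the best burn-in.

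## A. Supplementary Material for Section 3

### A.1 Technical lemmas

We use the elementary bounds
$$\phi(v)\ge\frac{v^2}{2+|v|},\qquad \phi(v)\le v^2\ \ (|v|\le1),\qquad \phi(v-s)\le e^{-s}\phi(v)\ \ (0\le s\le v).$$
Part (i) below is the multinomial–Poisson transformation (Baker, 1994). Part (ii) is standard self-concordance (Bach, 2010).

**Lemma A.1.** *Fix $S$ and $\theta$. Write $p_i=p(i|S,\theta)$, $D=D_S^\theta$, $I=I_\theta(S)$ and $t=\log\sum_ip_ie^{u_i}$.*

*(i) For every $c$, $\sum_ip_i\phi(u_i-c)=D(u)+\phi(t-c)$.*

*(ii) $D$ is convex and $1$-Lipschitz for $\operatorname{osc}$. Also $D(u)\ge\|u\|_I^2/(2+\operatorname{osc}(u))$ and $I_{\theta+u}(S)\preceq e^{\operatorname{osc}(u)}I$. If $\operatorname{osc}(u)\le1$, then $D(u)\le\|u\|_I^2$.*

*(iii) For $s\ge1$, $D(su)\le s^{\Lambda(\theta)}D(u)$.*

*(iv) $|R(S,\theta+u)-R(S,\theta)-\nabla R(S,\theta)^\top u|\le D(u)$.*

*(v) Let $\operatorname{osc}(h)\le1/10$ and $p'=p(\cdot|S,\theta+h)$. For all $u$,*
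$$\Big|\sum_i(p_i'-p_i)u_i\Big|\le\tfrac18D(u)+24\|h\|_I^2,\qquad D_S^{\theta+h}(u-h)\le\tfrac98D(u)+27\|h\|_I^2.$$

*Proof.* Put $v_i=u_i-t$. Then $p(i|S,\theta+u)=p_ie^{v_i}$, $|v_i|\le\operatorname{osc}(u)$ and $D(u)=t-\sum_ip_iu_i$. Expanding $\phi$ gives (i). In particular, $D(u)=\sum_ip_i\phi(v_i)$.

(ii) Convexity follows from that of log-sum-exp. The derivative of $D$ in direction $h$ is a difference of two averages of the $h_i$, so it is at most $\operatorname{osc}(h)$. The lower bound follows from $\phi(v)\ge v^2/(2+|v|)$. The upper bound follows from (i) with $c=\sum_ip_iu_i$. The matrix comparison follows from $\mathrm{Var}(X)=\min_c\mathbb E(X-c)^2$.

(iii) We have $v(e^v-1)\le(2+\max\{v,0\})\phi(v)$. For $v\ge0$ this is $\phi(v)\ge v^2/2$. For $v\le0$ it is $(2-v)e^v\ge2+v$. Since $v_i\le\log(1/p_i)\le\log(1/\kappa(\theta))$,
$$u^\top\nabla D(u)=\sum_ip_iv_i(e^{v_i}-1)\le\Lambda(\theta)D(u)$$
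for every $u$. Integrate along the ray through $u$.

(iv) The expression inside the absolute value equals $\sum_ip_i\phi(v_i)(r_i-R(S,\theta))$.

(v) Let $y_i=p_i'/p_i-1$ and $\chi^2=\sum_ip_iy_i^2$. Then $|y_i|\le1/8$. Since $(e^v-1)^2\le3\phi(v)$ for $|v|\le1/10$, we have $\chi^2\le3D(h)\le3\|h\|_I^2$.

Fenchel's inequality gives $vy\le\phi(v)+y^2$ for $y\ge-1$. Taking $y=\pm8y_i$ yields
$$\Big|\sum_i(p'_i-p_i)u_i\Big|=\Big|\sum_ip_iy_iv_i\Big|\le\tfrac18D(u)+8\chi^2.$$
The second claim follows from $D_S^{\theta+h}(u-h)=\mathrm{KL}(p'\|p)+D(u)-\sum_i(p_i'-p_i)u_i$ and $\mathrm{KL}(p'\|p)\le\chi^2$. ∎

**Lemma A.2.** *We have $\psi(\omega,v)\le\omega\phi(v)$, and $\psi(\omega,v)\le2\log(1+\omega\phi(v))$ for $v\ge0$. If $p(i|S,\theta)\le\omega_i$ on $S^+$, then for every $c$,*
$$D_S^\theta(u)\le\sum_{i\in S^+}\psi(\omega_i,u_i-c).$$

*Proof.* Taking $s=0$ gives the first bound, and also the second when $y:=\omega\phi(v)\le1$. If $y>1$, take $s=\min\{v,\log y\}$ to get $\psi\le1+\log y\le2\log(1+y)$.

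For the last claim, write $u_i-c=v_i+s_i$ with $s_i\ge0$. Then
$$D_S^\theta(u)\le\max_is_i+\log\sum_ip_ie^{v_i}-\sum_ip_iv_i\le\sum_i\big(s_i+\omega_i\phi(v_i)\big).$$
Minimize over the $s_i$. ∎

**Lemma A.3.** *Let $p=p(\cdot|S,\theta)$, $D=D_S^\theta(u)$, $b\in(0,1]$, and $v_i=u_i-c$ for any $c$.*

*(i) If $p\{i:v_i\ge0\}\ge b$, then $\sum_ip_i\phi(v_i\wedge0)\le2D/b$.*

*(ii) If $p\{i:v_i\le0\}\ge b$, then $\log\big(1+\sum_ip_i\phi(v_i\vee0)\big)\le4D/b$.*

*Proof.* Let $t=\log\sum_ip_ie^{v_i}$. By Lemma A.1(i), $D=\sum_ip_i\phi(v_i-t)$ and $\sum_ip_i\phi(v_i)=D+\phi(t)$.

(i) If $t\ge0$, then $\phi(v_i\wedge0)\le\phi(v_i-t)$ for each $i$. If $t<0$, then $D\ge b\phi(-t)\ge b\phi(t)$, so $\sum_ip_i\phi(v_i)\le D+D/b$.

(ii) If $t\le0$, compare termwise again. If $t>0$, then $D\ge b\phi(-t)$ and $\log(1+\phi(t))\le\min\{t,t^2\}\le3\phi(-t)$. Hence $\log(1+D+\phi(t))\le D+3D/b$. ∎

### A.2 Proof of Theorem 3.1

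**Part (a).** Assign $S$ to the level $l$ with $2^l\le w(S^+)<2^{l+1}$. This level exists because $1\le w(S^+)\le1/\kappa(\theta)$. Let $z_{li}$ be the probability under $\pi$ that $S$ has level $l$ and $i\in S^+$. Then $z\in Z$. At level $l$ we have $p(i|S,\theta)\le\omega_{li}$. Apply Lemma A.2 with one value of $c$ per level, and average.

**Part (b).** The argument is in the spirit of correlation-gap bounds (Agrawal et al., 2010). Condition on a level $l$, and write $x_i=z_{li}/z_{l0}$ and $\omega_i=\omega_{li}$, so that $x_0=1$. Let $S=P\cup P'$. It suffices to find $c$ with
$$\sum_ix_i\psi(\omega_i,u_i-c)\lesssim\mathbb ED_S^\theta(u).\tag{4}$$

**Step 1: Inclusion probabilities.** Suppose item $i$ is drawn into $P$. The set is discarded only if the other drawn items number at least $\lfloor K/2\rfloor\ge K/3$ or have total $\omega$-weight above $1$. By Markov's inequality this has probability at most $3/16+2/16$. Hence, for options $i\ne j$,
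$$x_i/32\le\mathbb P(i\in P^+)\le x_i,\qquad \mathbb P(i,j\in P^+)\le x_ix_j.\tag{5}$$
The $\omega$-weight of $S^+$ is at most $7$, so $p(i|S,\theta)\ge\omega_i/7$ on $S^+$.

**Step 2: Centering at a median.** Let $m$ be a median of the $u_i$ under the weights $x_i\omega_i$, and let $v_i=u_i-m$. Each of $\{v_i\ge0\}$ and $\{v_i\le0\}$ has weight at least $1/2$.

The $\omega$-weight of $P'^+\cap\{v_i\ge0\}$ is at most $4$, and has mean at least $1/64$ by (5). It is therefore at least $1/128$ with probability at least $1/512$. On this event, which is independent of $P$, Lemma A.3(i) applies with $b=1/896$. The same argument applies to $\{v_i\le0\}$ and Lemma A.3(ii). With $y_i=\omega_i\phi(v_i\vee0)$, we obtain
$$\mathbb ED_S^\theta(u)\gtrsim\sum_ix_i\omega_i\phi(v_i\wedge0)+\mathbb E\log\Big(1+\sum_{i\in P^+}y_i\Big).\tag{6}$$

**Step 3: The logarithmic term.** Let $f(y)=y/(1+y)$, so that $\int_t^\infty f(ye^{-s})\,ds=\log(1+ye^{-t})$. Define
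$$X_s=\sum_{i\in P^+}f(y_ie^{-s}),\qquad \mu_s=\sum_ix_if(y_ie^{-s}).$$
By (5), $\mathbb EX_s\ge\mu_s/32$ and $\mathbb E[X_s(1+X_s)]\le2\mu_s+\mu_s^2$. When $\mu_s>0$, Cauchy–Schwarz gives
$$\mathbb Ef(X_s)\ge\frac{(\mathbb EX_s)^2}{\mathbb E[X_s(1+X_s)]}\gtrsim\min\{1,\mu_s\}.$$
Let $t=\inf\{s\ge0:\mu_s\le1\}$. Since $X_s\le e^{-s}\sum_{i\in P^+}y_i$ and $\mu_s$ is nonincreasing,
$$\mathbb E\log\Big(1+\sum_{i\in P^+}y_i\Big)\ge\int_0^\infty\mathbb Ef(X_s)\,ds\gtrsim t+\sum_ix_i\log(1+y_ie^{-t}).\tag{7}$$

**Step 4: Choice of the intercept.** Take $c=m+t$. If $v_i\ge t$, Lemma A.2 gives $\psi(\omega_i,v_i-t)\le2\log(1+y_ie^{-t})$. If $v_i<t$, then $\psi(\omega_i,v_i-t)\le\omega_i(\phi(v_i\wedge0)+t)$, because $\phi$ is $1$-Lipschitz on $(-\infty,0]$. Since $\sum_ix_i\omega_i\le2$, the left side of (4) is at most
$$\sum_ix_i\omega_i\phi(v_i\wedge0)+2t+2\sum_ix_i\log(1+y_ie^{-t}).$$
Now (6) and (7) give (4). ∎

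### A.3 Proof of Corollary 3.2

Define the matrix $M_z$ by $u^\top M_zu=\sum_l\min_c\sum_iz_{li}\omega_{li}(u_i-c)^2$. It is concave in $z$ for the order $\preceq$.

Near $v=0$ we have $\psi(\omega,v)=\omega\phi(v)$, so $2s^{-2}\Psi_z(su)\to u^\top M_zu$ as $s\to0$. Likewise $2s^{-2}D^\theta_\pi(su)\to\|u\|^2_{I_\theta(\pi)}$. By Theorem 3.1, every $I_\theta(\pi)$ is dominated by some $M_{z'}$, and $M_z\preceq C_0I_\theta(\pi_z)$ for every $z$.

Let $z$ maximize $\log\det M_z$. Concavity and first-order optimality give $\operatorname{tr}(M_z^{-1}M_{z'})\le d$ for all $z'\in Z$. Hence, for all $S$,
$$I_\theta(S)\preceq dM_z\preceq C_0d\,I_\theta(\pi_z).$$
Let $G$ consist of $m$ independent draws from $\pi_z$. By the matrix Chernoff bound (Tropp, 2012), $I_\theta(G)\succeq I_\theta(\pi_z)/2$ except with probability $de^{-m/(8C_0d)}$. This is at most $0.01$ for some $m=O(d\log2d)$. Return $G$ if $I_\theta(G)\succeq M_z/(2C_0)$, and report failure otherwise. ∎

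### A.4 Proof of Lemma 3.3

Take $S$ with $D_S^\theta(u)>\eta$. Suppose the heaviest option of $S^+$ has weight in $[2^l,2^{l+1})$, and put $j=j_l$ and $\omega_i=w_i/2^l$. By Lemma A.2,
$$\eta<\sum_{i\in S^+}\psi(\omega_i,u_i-u_j).$$
In the offer $\{i,j\}\setminus\{0\}$, option $j$ has probability at least $1/5$, and option $i$ has probability at least $\omega_i/5$. Lemma A.3 with $c=u_j$ and Lemma A.2 give $\psi(\omega_i,u_i-u_j)\lesssim D^\theta_{\{i,j\}\setminus\{0\}}(u)$. Summing over $i$ and dividing by the length of $J(\theta)$ proves the first bound.

For the second bound, if $\operatorname{osc}(u)>1$, then (2) and Lemma A.1(ii) give $D_\nu^\theta(u)\ge\kappa(\theta)/(24d)$. Otherwise,
$$\eta<\|u\|_{I_\theta(S)}^2\le2C_0d\,\|u\|^2_{I_\theta(G(\theta))}\le6C_0d\,D^\theta_{G(\theta)}(u).\qquad∎$$

## B. Proof of Theorem 4.1

### B.1 Correctness and running time

We use a standard identity. Fix $\theta$ and $\hat S$, and let $\alpha_i=w_i(r_i-R(\hat S,\theta))$. Then
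$$R(S,\theta)-R(\hat S,\theta)=\frac{\sum_{i\in S}\alpha_i-\sum_{i\in\hat S}\alpha_i}{w(S^+)}.\tag{8}$$
Suppose $\hat S$ strictly beats all its neighbors. Then the $\alpha_i$ on $\hat S$ are positive and exceed those outside $\hat S$. If $|\hat S|<K$, those outside are also negative. By (8), $\hat S$ is optimal.

**Correctness.** Suppose a phase stops, and let $h=\theta^\star-\hat\theta$.

First assume $h\in U$. By (T2), $h\notin\mathcal H$. Under uniform revenues, this says that $\hat S$ consists of the $K$ items of highest utility, so it is optimal.

Under general revenues, $F\ge\frac n2(D^{\hat\theta}_\nu+D^{\hat\theta}_{G(\hat\theta)})$, and $F\ge\frac n2D^{\hat\theta}_{J(\hat\theta)}$ when $n\ge3N\Lambda(\hat\theta)$. The latter condition follows from (T3) whenever the first term attains the minimum in $\Gamma_{\hat\theta}(\eta)$. For large $C_2$, Lemma 3.3 and (T3) therefore force $\max_SD_S^{\hat\theta}(h)\le\eta$. By Lemma A.1(iv), every neighbor $S$ satisfies
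$$g_S(\theta^\star)\ge g_S(\hat\theta)+\nabla g_S(\hat\theta)^\top h-2\eta>0.$$
So $\hat S$ is optimal.

Now assume $h\notin U$. By convexity $\beta h/F(h)\in U$, so (T1) gives $\xi^\top h\le F(h)/2$. Therefore
$$\sum_t\log\frac{p(i_t|S_t,\hat\theta)}{p(i_t|S_t,\theta^\star)}=F(h)-\xi^\top h>\beta/2.$$
Given $\hat\theta$ and the offers, the likelihood ratio has mean one. This event thus has probability at most $e^{-\beta/2}\le\delta e^{-k}$. Summing over phases bounds the error probability by $\delta$.

**Running time.** Every $\theta\in\Theta_n$ has $\Lambda(\theta)=O(\log(Nn))$, and $\mathcal H$ consists of $O(NK)$ half-spaces. The MLEs and the tests are convex programs of size $\mathrm{poly}(N,n)$. Step 3 maximizes a concave function over $Z$, whose value and supergradient are found by one convex minimization per half-space. Computing $\hat S$ is the classical polynomial-time assortment problem, and $\kappa(\theta)$ is found by sorting the weights. Each phase takes between $n$ and $10n$ samples, so the algorithm is efficient.

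### B.2 Stopping time

Fix $C_1$ and $C_2$, and let $C_3$ be a sufficiently large universal constant. We show that a phase with
$$n\ge C_3\big(T\beta+d^2k/\kappa\big)\tag{9}$$
stops with probability at least $0.9$. Since $T>T^\star$, there is a design $\pi^\star$ with
$$D^{\theta^\star}_{\pi^\star}(\theta'-\theta^\star)\ge1/T\qquad\text{for all }\theta'\in\mathrm{Alt}.\tag{10}$$
Put $\lambda=\sqrt{10d/(\kappa n)}$, so that $\lambda^2\le10/(C_3dk)$. We discard six events, each of probability at most $0.01$. Two of them are the failures of Corollary 3.2.

**Step 1: Accuracy of the estimates.** We have $\theta^\star\in\Theta_n$, since $|a_i^\top\theta^\star|\le\log(1/\kappa)$. Consider either MLE. Let $H$ and $\xi^\star$ be the total Fisher information and the score of its data at $\theta^\star$. By (2), $\operatorname{osc}(\cdot)\le\lambda\|\cdot\|_H$. Since $\mathbb E\|\xi^\star\|^2_{H^{-1}}=d$, we have $\|\xi^\star\|_{H^{-1}}\le10\sqrt d$ with probability at least $0.99$.

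Let $x$ be the $H$-norm of the estimation error. The likelihood at the MLE is at least that at $\theta^\star$, so Lemma A.1(ii) gives
$$\frac{x^2}{2+\lambda x}\le10\sqrt d\,x.$$
Hence $x\le40\sqrt d$, and the error has oscillation at most $40\lambda\sqrt d\le1/10$.

It follows that the choice probabilities and Fisher matrices at $\theta_0$ and $\hat\theta$ are within a factor $e^{0.1}$ of those at $\theta^\star$. For the second MLE, Corollary 3.2 then shows that $H$ dominates a constant multiple of $(n/d)I_{\theta^\star}(S)$ for every $S$. With $h=\theta^\star-\hat\theta$, we get
$$\|h\|^2_{I_\theta(S)}\le\frac{Cd^2}{n}\le\frac1{100T}\qquad\text{for all }S\text{ and }\theta\in\{\theta^\star,\hat\theta\}.\tag{11}$$
Here $C$ does not depend on $C_1$, $C_2$ or $C_3$.

**Step 2: The candidate is correct, and (T3) holds.** By (11), $D_S^{\theta^\star}(-2h)<1/T$ for all $S$. So $\theta^\star-2h\notin\mathrm{Alt}$, by (10). Note that $\hat\theta$ is the midpoint of $\theta^\star$ and $\theta^\star-2h$.

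Under uniform revenues, linearity of the utilities shows that $S^\star$ is the unique optimum at $\hat\theta$.

Under general revenues, fix $S\ne S^\star$ and let $g(s)=R(S^\star,\theta^\star-sh)-R(S,\theta^\star-sh)$. Lemma A.1(iv), (11) and $T\ge1/\Delta$ give $|g(s)-g(0)-sg'(0)|\le s^2\Delta/50$ for $s\in[0,2]$. Since $g(0)\ge\Delta$ and $g(2)\ge0$,
$$g(1)\ge\frac{g(0)+g(2)}2-\frac{3\Delta}{50}\ge\frac\Delta3.$$
Thus $\hat S=S^\star$ and $\eta\gtrsim\Delta/\Lambda$. This gives $\Gamma_{\hat\theta}(\eta)\lesssim A$, so (9) implies (T3).

**Step 3: The design separates $\mathcal H$.** Let $u\in\mathcal H$ and $s=1+1/\Lambda(\hat\theta)\le3/2$. By Lemma A.1(iii), $D_S^{\hat\theta}(su)\le3D_S^{\hat\theta}(u)$ for all $S$.

If revenues are general and $\max_SD_S^{\hat\theta}(u)>\eta$, then Lemma 3.3 shows that one of $\nu$, $G(\hat\theta)$, $J(\hat\theta)$ has divergence $\gtrsim1/A\ge1/T$ at $u$.

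In all other cases, we claim that $\hat\theta+su\in\mathrm{Alt}$. Under uniform revenues this holds because $s>1$ and the optimum at $\hat\theta$ is unique. Under general revenues, let $S$ be a neighbor whose half-space contains $u$. By Lemma A.1(iv),
$$g_S(\hat\theta+su)\le g_S(\hat\theta)+s\big(2\eta-g_S(\hat\theta)\big)+6\eta\le-\frac{g_S(\hat\theta)}{\Lambda(\hat\theta)}+9\eta<0.$$
This proves the claim. Now (10), Lemma A.1(v) and (11) give
$$\frac1T\le D^{\theta^\star}_{\pi^\star}(su-h)\le\frac{27}8D_{\pi^\star}^{\hat\theta}(u)+\frac{27}{100T},$$
so $D_{\pi^\star}^{\hat\theta}(u)\ge1/(5T)$.

The equal mixture of $\pi^\star$, $\nu$, $G(\hat\theta)$ and $J(\hat\theta)$ therefore has divergence $\gtrsim1/T$ on all of $\mathcal H$. By Theorem 3.1, the choice of $\hat z$ and (9),
$$nD^{\hat\theta}_{\pi_{\hat z}}(u)\ge4\beta\qquad\text{for all }u\in\mathcal H\text{ with }\operatorname{osc}(u)\le n.\tag{12}$$

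**Step 4: (T2) holds.** Let $\hat H=\sum_tI_{\hat\theta}(S_t)$, summed over the verification offers. By (2), $\operatorname{osc}(\cdot)\le\lambda\|\cdot\|_{\hat H}$. By Lemma A.1(ii), every $u\in U$ satisfies
$$\|u\|_{\hat H}\le\sqrt{2\beta}+\lambda\beta,\qquad \operatorname{osc}(u)\le\lambda\big(\sqrt{2\beta}+\lambda\beta\big)\le\varrho:=\frac{\beta}{20dk}.\tag{13}$$

Before drawing from $\pi_{\hat z}$, fix a maximal $1/n$-separated subset of $\mathcal H\cap\{\operatorname{osc}\le\varrho\}$ in the norm $\operatorname{osc}$. Since $\varrho\le n$, it has at most $(3n^2)^d\le e^{3dk}$ points.

At each such point, the $n$ random offers contribute independent terms in $[0,\varrho]$ to $F$. Their total mean is at least $4\beta$, by (12). By the multiplicative Chernoff bound, their sum is below $2\beta$ with probability at most $e^{-\beta/(2\varrho)}=e^{-10dk}$.

A union bound and the Lipschitz property give $F\ge2\beta-1>\beta$ on $\mathcal H\cap\{\operatorname{osc}\le\varrho\}$, with probability at least $0.99$. With (13), this is (T2).

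**Step 5: (T1) holds.** Condition on the verification offers, of which there are at most $5n$. For $u\in U$, Lemma A.1(v) and (11) give
$$(\mathbb E\xi)^\top u\le\tfrac18F(u)+120Cd^2\le\beta/4$$
when $C_1$ is large. The covariance of $\xi$ is at most $e^{0.1}\hat H$, so $\|\xi-\mathbb E\xi\|_{\hat H^{-1}}\le11\sqrt d$ with probability at least $0.99$. By (13),
$$(\xi-\mathbb E\xi)^\top u\le11\sqrt d\,\big(\sqrt{2\beta}+\lambda\beta\big)\le\beta/4.$$
This proves (T1).

**Conclusion.** Condition (9) holds for all $n\ge n^\star$, where
$$n^\star\lesssim T\log(1/\delta)+d^2(T+1/\kappa)\log(dT+d/\kappa).$$
Phases are independent, and their budgets double. Hence $\mathbb E\tau\lesssim n^\star\sum_{j\ge0}2^j(0.1)^j\lesssim n^\star$. ∎

## C. Proof of Theorem 5.1

We may assume that $\epsilon$ is rational. Put $\zeta=\epsilon/4$ and $\gamma=\zeta^2/16$.

### C.1 From Label Cover to a quadratic form

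A Label Cover instance is a bipartite graph $(V_1,V_2,E)$ without isolated vertices, together with maps $f_e:[q]\to[q]$. A labeling $\ell$ satisfies the edge $e=(y,v)$ if $f_e(\ell(y))=\ell(v)$.

We use the following theorem (Arora et al., 1998; Raz, 1998). For every $\gamma>0$ there are a constant $q$ and a polynomial-time reduction from 3SAT to Label Cover such that:

- satisfiable formulas give *YES* instances, where some labeling satisfies every edge;
- unsatisfiable formulas give *NO* instances, where every labeling satisfies at most a $\gamma$ fraction of the edges.

Let $X$ be the space of real arrays $x$, indexed by a vertex and a label, such that
$$x_{v,j}=\sum_{i:f_e(i)=j}x_{y,i}\qquad\text{for all }e=(y,v)\in E,\ j\in[q].$$
Define
$$\|x\|=\max_{y\in V_1}\sum_i|x_{y,i}|,\qquad Q(x)=\frac1{|E|}\sum_{(y,v)\in E}\sum_jx_{v,j}^2.$$
Note that $\sum_j|x_{v,j}|\le\|x\|$ for $v\in V_2$.

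In a YES instance, the indicator $x^\circ$ of a satisfying labeling has $\|x^\circ\|=Q(x^\circ)=1$. In a NO instance,
$$Q(x)\le\gamma\|x\|^2\qquad\text{for all }x\in X.\tag{14}$$
To see this, let $\|x\|=1$. Label the vertices independently, giving each label probability at least the absolute value of its entry. Edge $(y,v)$ is then satisfied with probability at least
$$\sum_j|x_{v,j}|\sum_{i:f_e(i)=j}|x_{y,i}|\ge\sum_jx_{v,j}^2.$$
Averaging over edges gives (14).

### C.2 The bandit instance

The parameter is $\theta=(x,s)\in X\times\mathbb R$, written in a rational basis. For an even integer $L$, set
$$M=2^L,\quad \sigma=M^{-1/2},\quad m=2^{q+1}q|E|,\quad \mu=2^q|E|\sigma^2,\quad W_0=m+9\gamma\mu,\quad r=\frac{W_0}{1+W_0}.$$
The items are as follows.

| Type | Items | Utility | Revenue |
|---|---|---|---|
| Signal | $2^q$ copies for each edge $(y,v)$, label $j$ and sign | $\pm\sigma x_{v,j}$ | $1$ |
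| Pivot | one | $0$ | $r$ |
| Wall | one for each $y\in V_1$ and $\varsigma\in\{\pm1\}^q$ | $L\big(\sum_i\varsigma_ix_{y,i}-s\big)$ | $r$ |
| Gauge | one | $-s$ | $r$ |

There are $m$ signal items and at most $m$ walls, so $N\le2m+2$. We set $K=m+1$ and require $M\ge4N$. All utilities vanish only at $\theta=0$, so the features span. Rescaling the parameter makes their norms at most one, if desired.

The true parameter is $\theta^\star=(0,\log2)$. There, the signal items and the pivot have weight $1$, the gauge has weight $1/2$, and each wall has weight $1/M$. Let $S^\circ$ consist of the signal items and the pivot. The family $\mathcal E$ consists of all instances built in this way from NO instances.

Let $W(x)$ be the total weight of the signal items. We have $2(\cosh t-1)\ge t^2$ for all $t$, and $2(\cosh t-1)\le2t^2$ for $|t|\le1$. Hence
$$W(x)\ge m+\mu Q(x),\qquad\text{and}\qquad W(x)\le m+2\mu Q(x)\ \text{ if }\|x\|\le2.\tag{15}$$
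Define the region $\mathcal R=\{(x,s):\|x\|<s<2\}$.

**Lemma C.1.** *If $\theta\in\mathcal R$ and $W(x)<W_0$, then $S^\circ$ is the unique optimum. If $W(x)>W_0$, then the set of signal items is the unique optimum. At $\theta^\star$, both $\Delta$ and $\kappa$ are $\Theta_\epsilon(1/(MN^2))$.*

*Proof.* Write $W=W(x)$ and apply (8) with $\hat S=S^\circ$, whose revenue is $(W+r)/(W+2)$. In the first case,
$$\alpha_{\rm pivot}=\frac{W_0-W}{(1+W_0)(W+2)}\in\Big(0,\ \frac{9\gamma}{W+2}\Big].$$
On $\mathcal R$, each signal item has weight at least $1/e$, so its $\alpha_i$ is at least $1/(e(W+2))>\alpha_{\rm pivot}$. The walls and the gauge have $\alpha_i=w_i\alpha_{\rm pivot}<\alpha_{\rm pivot}$. This proves the first claim.

If $W>W_0$, the signal items alone earn $W/(1+W)\in(r,1)$. Relative to this set, $\alpha_i$ is positive on the signal items and negative elsewhere. This proves the second claim.

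At $\theta^\star$, we have $\alpha_{\rm pivot}=\Theta_\epsilon(1/(MN))$, and items outside $S^\circ$ have $\alpha_i\le\alpha_{\rm pivot}/2$. Any other assortment omits at least one item of $S^\circ$ and adds no more items than it omits. So (8) gives $\Delta\ge\alpha_{\rm pivot}/(2K+2)$. Deleting the pivot gives $\Delta\le\alpha_{\rm pivot}/K$. Finally, $\kappa=M^{-1}(K+M^{-1})^{-2}$. ∎

### C.3 NO instances are statistically easy

In a NO instance, (14) and (15) give $W\le m+8\gamma\mu<W_0$ on $\mathcal R$. So $S^\circ$ is optimal throughout $\mathcal R$.

Consider two offers: the gauge alone, and all the walls. At $\theta^\star$, their purchase probabilities are $1/3$ and at most $1/4$, respectively. Outside $\mathcal R$, one of two cases holds.

- If $s\ge2$, the gauge is purchased with probability below $1/8$.
- If $\|x\|\ge s$, some wall has weight at least $1$, so a wall is purchased with probability at least $1/2$.

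In both cases, one of the two purchase probabilities differs from its value at $\theta^\star$ by more than $1/5$. By Pinsker's inequality, the uniform design on these two offers has divergence at least $1/25$ to every alternative. Hence $T^\star\le25$.

An algorithm with unlimited computation first checks whether its features and revenues come from a NO instance. If so, it makes each of the two offers $\lceil50\log(8/\delta)\rceil$ times. It returns $S^\circ$ if both purchase frequencies are within $1/10$ of their values at $\theta^\star$. In every other case, it runs the algorithm of Section 4 at level $\delta/2$.

By Hoeffding's inequality, the test passes with probability at least $1-\delta/2$ at $\theta^\star$, and with probability at most $\delta/4$ outside $\mathcal R$. This proves (a).

### C.4 YES instances have a nearly indistinguishable alternative

In a YES instance, let $\theta'=(\zeta x^\circ,\log2)$. By (15), $W\ge m+16\gamma\mu>W_0$ at $\theta'$, so $S^\circ$ is not optimal there.

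From $\theta^\star$ to $\theta'$, signal utilities move by at most $\sigma$, wall utilities move by at most $L\zeta$, and the other utilities do not move. Each wall has choice probability at most $1/M$ at $\theta^\star$. Lemma A.1(i) with $c=0$, together with $\phi(v)\le e^{|v|}$, gives for every $S$
$$D_S^{\theta^\star}(\theta'-\theta^\star)\le\sigma^2+(N-1)\frac{e^{L\zeta}}M\le NM^{-1+\epsilon/2}.$$

Let $p$ be the probability under $\theta^\star$ that a $\delta$-correct algorithm returns $S^\circ$ within $t$ rounds. Under $\theta'$ this probability is at most $\delta$. The chain rule and data processing for KL divergence give
$$p\log\frac1\delta-\log2\le tNM^{-1+\epsilon/2}.\tag{16}$$

### C.5 The reduction

**Part (b).** Suppose an efficient algorithm meets (3) on $\mathcal E$. Given a formula, build the bandit instance. By Lemma C.1, the quantity (3) is at most
$$t=\Big\lceil C_\epsilon N^{b+2}M^{1-\epsilon}\log\tfrac1\delta+(C_\epsilon N^5M^2)^b\big(\log\tfrac1\delta\big)^{1-\epsilon}\Big\rceil$$
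for a constant $C_\epsilon$.

First choose $M=\mathrm{poly}(N)$ so that $C_\epsilon N^{b+3}M^{-\epsilon/2}\le1/8$. Then choose $\log(1/\delta)=\mathrm{poly}(N)$ so large that $\delta\le1/100$ and (16) forces $p\le1/4$. With these choices, $t=\mathrm{poly}(N)$.

Simulate the algorithm under $\theta^\star$ for $t$ rounds. This takes polynomial time, since the choice probabilities at $\theta^\star$ are known rationals. If the formula is unsatisfiable, the algorithm returns $S^\circ$ with probability at least $0.49$. If it is satisfiable, this probability is at most $1/4$. Repeating the simulation decides 3SAT with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Part (c).** For formulas with $n$ variables, duplicating the Label Cover graph if necessary, we have $n\le N=O(n^a)$ for a constant $a\ge1$. Let $c<1/a$, and take $L=2N$, $\delta=1/100$ and $t=O(2^{N^c})$. For large $N$, (16) again gives $p\le1/4$. The same simulation then decides 3SAT in randomized time $2^{O(N^c)}=2^{o(n)}$, contradicting the randomized ETH. ∎
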